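# Limit laws for optimal incomplete transportation at the boundary of similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two probabilities have a common $\alpha$-trimming exactly when their total variation distance is at most $\alpha$. We find the limit law of the optimal incomplete transportation cost between two samples of size $n$ when this distance equals $\alpha$. The cost is quadratic, and the populations have positive $C^2$ densities on a convex body of $\mathbb R^k$ which cross transversally, away from its boundary.

For $k=1$ the cost has order $n^{-5/4}$ and the limit is an explicit multiple of $Z_+^{5/2}$, with $Z$ normal. For $k=2$ the centered cost has the same order and a non-Gaussian limit, determined by a double obstacle problem driven by white noise. For every $k\ge3$ the suitably centered and scaled cost is asymptotically normal, with scale $n^{-11/10+o(1)}$ when $k=3$. In all dimensions the cost is asymptotically a monotone function of the statistic that one would use if the set where one density exceeds the other were known.

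*MSC:* Primary 60F05; 49Q22; secondary 62G10; 60H15; 35R35

*Keywords:* Incomplete transportation; Similarity; Trimming; Random matching; Double obstacle problem; White noise

## 1. Introduction

In an incomplete transportation problem only a fraction $1-\alpha$ of the mass has to be moved, and the choice of that fraction is part of the optimization. Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán [1] proposed it as a way of comparing contaminated samples. Let $\mathcal R_\alpha(P)$ be the set of $\alpha$-trimmings of $P$, that is, of probabilities bounded by $P/(1-\alpha)$. Then $P$ and $Q$ are *similar at level $\alpha$* if $\mathcal R_\alpha(P)\cap\mathcal R_\alpha(Q)\ne\varnothing$ or, equivalently, if $d_{TV}(P,Q)\le\alpha$. Given the empirical measures $P_n,Q_n$ of two independent samples of size $n$, the evidence against similarity is measured by

$$T_n:=(1-\alpha)\,\mathcal W_2^2\big(\mathcal R_\alpha(P_n),\mathcal R_\alpha(Q_n)\big)=\min_\pi\int|x-y|^2\,d\pi .$$

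The minimum is over measures $\pi$ of mass $1-\alpha$ with marginals bounded by $P_n$ and $Q_n$.

The central limit theorem for $T_n$ proved in [1] for univariate data has zero variance whenever $P$ and $Q$ are similar. For this reason the tests in that paper concern a positive threshold for the trimmed distance, not similarity itself. To calibrate a test of similarity one needs the law of $T_n$ on the boundary $d_{TV}(P,Q)=\alpha$. We obtain its limit in every dimension, for the following pairs.

**Definition 1.1.** *Let $\Omega\subset\mathbb R^k$ be compact and convex with nonempty interior. Let $P,Q$ have densities $f,g$ on $\Omega$ which are positive and of class $C^2$ up to the boundary, and put $h=f-g$. We call $(P,Q)$ a transversal boundary pair if $\Gamma:=\{h=0\}$ lies in the interior of $\Omega$, $\nabla h\neq0$ on $\Gamma$, and $d_{TV}(P,Q)=\alpha$.*

We assume this throughout. With $\Omega_\pm=\{\pm h>0\}$, set

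$$Z_n:=\sqrt n\,\big(P_n(\Omega_+)-Q_n(\Omega_+)-\alpha\big)\to_w N(0,\sigma^2),\qquad \sigma^2=P(\Omega_+)P(\Omega_-)+Q(\Omega_+)Q(\Omega_-).$$

Computing $Z_n$ requires knowledge of $\Omega_+$. Our main result, Theorem 3.1, says that $T_n$, once centered and scaled, is nevertheless a deterministic function of $Z_n$ up to a vanishing error. The function is a multiple of $z_+^{5/2}$ on the line, a nonlinear convex function in the plane, and the identity from dimension three on.

The reason is that $Z_n/\sqrt n$ is a shortage of common mass, which has to be made up by transportation across $\Gamma$. Moving a mass $n^{-1/2}$ across $\Gamma$ involves a layer of width $n^{-1/4}$ and costs $n^{-5/4}$. At that scale the sampling noise is smaller than $h$ if $k=1$, comparable to it if $k=2$, and larger if $k\geq3$.

Section 2 reduces the problem to the mean transported mass in a penalized matching. Section 3 contains the limit laws and their application to testing. The estimates needed for $k\le3$ are proved in Section 4. We treat only equal sample sizes. For $k\geq2$ the centering constants are not explicit, and for $k\ge4$ we do not determine the exact order of the scaling constants.

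The population problem was studied in [1] and by Caffarelli and McCann [4] and Figalli [10]. Its link with a double obstacle problem is due to [4]. The closest statistical work is [2], where trimming beyond the similarity level is shown to over-fit and a conservative bootstrap test is derived, and [7], which gives rates for the empirical incomplete cost. A kernel approach to similarity appears in [17]. For complete transportation between the uniform law on a torus and its empirical version, null limit laws were found in [8, 9]. We know of no earlier nondegenerate limit law for $T_n$ when $d_{TV}(P,Q)=\alpha>0$.

Several of our tools come from elsewhere. Section 2 adapts the variance linearization of del Barrio and Loubes [6]. Replacing the Monge–Ampère operator by a Laplacian was proposed in [5] and justified for complete transportation in [3, 15, 16]. Lemma 4.1 is an expansion argument like the one used for random assignments in [23]. Proposition 4.3 uses a discrete form of the forward and backward martingale decomposition of Lyons and Zheng [20]. Elliptic equations with white noise and reflection were studied on bounded domains in [21, 24].

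We write $C,c$ for positive constants which may depend on $P,Q$ and on parameters declared fixed. We put $L=\log n$, and $\tilde O$ hides powers of $L$. An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-j})$ for every $j$. Surface measure on $\Gamma$ is counting measure when $k=1$.

## 2. Trimmings and penalized matchings

### 2.1. Potentials

Let $\mathcal X,\mathcal Y$ be finite subsets of $\Omega$, of any size, and let $P_n,Q_n$ give mass $1/n$ to each of their points. For $\lambda\ge0$ define

$$G(\lambda)=\max_\pi\int(\lambda-|x-y|^2)\,d\pi,\qquad H(\lambda)=G(\lambda)-\lambda\big(P_n(\Omega_-)+Q_n(\Omega_+)\big),$$

where $\pi$ has marginals bounded by $P_n,Q_n$ and arbitrary mass. For samples of size $n$, Lagrange duality gives

$$T_n=\max_{\lambda\geq0}\big\{\lambda Z_n/\sqrt n-H(\lambda)\big\}.\tag{1}$$

Let $\Lambda_n$ be the smallest maximizer in (1). It is a slope of the optimal cost as a function of the transported mass, so it can be computed from the data.

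The maximum defining $G$ is attained at a matching, whose pairs have length at most $\sqrt\lambda$. For fixed $\lambda$ and our random configurations this matching is a.s. unique, and we always assume so. We denote it by $\pi$, its marginals by $\rho_P,\rho_Q$, and the trimmed masses by $\mu_P=P_n-\rho_P$ and $\mu_Q=Q_n-\rho_Q$. The *displacement* of $x\in\mathcal X$ is $y-x$ if $x$ is matched with $y$, and $0$ if it is unmatched.

Let $p(x)$ be the increase of $nG$ when $x\in\mathbb R^k$ is added to $\mathcal X$. For $y\in\mathcal Y$, let $\lambda-b(y)$ be the decrease of $nG$ when $y$ is removed. Both $p$ and $b$ take values in $[0,\lambda]$.

**Proposition 2.1.**

(a) *$p(x)=\max\{0,\max_{y\in\mathcal Y}(b(y)-|x-y|^2)\}$. Hence $p$ is $2\sqrt\lambda$-Lipschitz and $\psi=(p+|\cdot|^2)/2$ is convex. For a.e. $x$, a point added at $x$ receives displacement $\nabla p(x)/2$.*

(b) *$p=0$ on the atoms of $\mu_P$, $b=\lambda$ on those of $\mu_Q$, and $b(y)=p(x)+|x-y|^2$ for matched pairs.*

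(c) *When a point is added to $\mathcal X$, $p$ does not increase. The only change in $(\mu_P,\mu_Q)$ is that either $\mu_P$ gains an atom or $\mu_Q$ loses one.*

(d) *$\rho_P$ and $\rho_Q$ are nondecreasing in $\lambda$.*

**Proof.** For (a), distinguish cases according to the partner of $x$. By [19], the marginal contributions $\lambda-b(y)$ form the $\mathcal Y$-part of an optimal dual solution of the assignment problem. By (a) its $\mathcal X$-part is $p$, and (b) is complementary slackness. The first claim in (c) is Shapley's theorem that points on the same side are substitutes [22].

For the remaining claims, split the symmetric difference of the two optimal matchings into alternating paths and cycles. By uniqueness, in (c) there is only a path starting at the new point, and in (d) there are only paths which augment the matching with the smaller $\lambda$. □

### 2.2. The mean transported mass

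Unless otherwise stated, expectations refer to independent Poisson processes $\mathcal X,\mathcal Y$ with intensities $nf,ng$. The function $\bar H_n=EH$ is convex, with continuous derivative

$$z_n(\lambda)=E\,\pi(\Omega\times\Omega)-(1-\alpha).$$

For large $n$ we have $z_n(0)<0<z_n(\infty)$, and we let $\lambda_n$ be the smallest zero of $z_n$.

Let $u\in C^2$ have a gradient compactly supported in the interior of $\Omega$, and put

$$\operatorname{Rem}(u)=\int\big(u(y)-u(x)-\nabla u(x)\cdot(y-x)\big)\,d\pi.$$

The Mecke formula [18], Proposition 2.1(a) and integration by parts give

$$E\Big[\int u\,d(\rho_Q-\rho_P)-\operatorname{Rem}(u)\,\Big|\,\mathcal Y\Big]=-\frac12\int E[p\,|\,\mathcal Y]\operatorname{div}(f\nabla u)\,dx.\tag{2}$$

Also, $E\mu_Q(\Omega)=\alpha-z_n(\lambda)$ and $\mu_Q-\mu_P=Q_n-P_n-(\rho_Q-\rho_P)$. Therefore

$$z_n(\lambda)=\int(u-1_{\Omega_-})h\,dx+E\int u\,d(\rho_Q-\rho_P)-E\Big[\int u\,d\mu_P+\int(1-u)\,d\mu_Q\Big].\tag{3}$$

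We use (3) with $u_w=\chi(h/w)$, for small $w>0$. Here $\chi$ is smooth and nonincreasing, equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$, and $\chi(s)=(1-s)/2$ for $|s|\le1/2$.

Put $D_1=n^{-1/2}L$ if $k\le2$ and $D_1=n^{-1/k}$ if $k\geq3$. The expected $\mathcal W_1$ distance from a law on $\Omega$ to its empirical version is $O(D_1)$ [12].

**Proposition 2.2.** *If $\lambda=\lambda(n)\to0$ and $\lambda/D_1^2\to\infty$, then*

$$E\int|p-\lambda1_{\Omega_-}|\,dx=o(\lambda),\qquad E\int|x-y|^2d\pi=o(\lambda).\tag{4}$$

*Moreover, for i.i.d. samples of size $n$, $H(\lambda)-\bar H_n(\lambda)=o_P(\lambda/\sqrt n)$. Finally, $\lambda_n\to0$.*

**Proof.** The function $q(y)=\sup_x(\lambda-p(x)-|x-y|^2)_+$ is $2\sqrt\lambda$-Lipschitz. It satisfies $\lambda-p\le q\le\lambda$ everywhere and $q\le\lambda-b$ on $\mathcal Y$. By Proposition 2.1(b), $G\ge\int p\,dP_n+\int q\,dQ_n$. Replacing $P_n,Q_n$ by $P,Q$ gives

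$$EG\ge E\int\big(pf+(\lambda-p)g\big)-o(\lambda)=\lambda(1-\alpha)+E\int|p-\lambda1_{\Omega_-}|\,|h|-o(\lambda).\tag{5}$$

In each matched pair either $y\in\Omega_+$ or $x$ is within $\sqrt\lambda$ of $\overline{\Omega_-}$. So the expected mass of $\pi$ is at most $1-\alpha+o(1)$. Together with (5), this proves (4), since $h\ne0$ a.e. and $0\le p\le\lambda$. The same argument applies, uniformly, to i.i.d. samples of sizes $n+O(n^{2/3})$.

Adding $x$ to $\mathcal X$ changes $nH$ by $p(x)-\lambda1_{\Omega_-}(x)$. For $x$ drawn from $P$, this is bounded by $\lambda$ and has absolute mean $o(\lambda)$. The symmetric statement holds for $\mathcal Y$. The Poincaré inequality for Poisson processes [18] then gives $\operatorname{Var}H=o(\lambda^2/n)$. Passing to samples of size $n$ takes $O_P(\sqrt n)$ additions or removals, which change $H$ by $o_P(\lambda/\sqrt n)$.

Inequality (5) also holds for fixed $\lambda>0$. Its last integral is then bounded away from zero, because $p$ is $2\sqrt\lambda$-Lipschitz. Thus $z_n(\lambda)\ge\bar H_n(\lambda)/\lambda>0$ for large $n$, and $\lambda_n\to0$. □

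## 3. Limit laws for empirical trimmed distances and applications

We first describe the planar limit. Fix $x_0\in\Gamma$ and $t>0$, put $f_0=f(x_0)$ and $a=|\nabla h(x_0)|$, and let $\xi$ be white noise on $\mathbb R^2$. Consider the problem of finding a continuous function $v$ and nonnegative Radon measures $\nu_P,\nu_Q$ on $\mathbb R^2$ such that

$$\begin{gathered}\tfrac12f_0\Delta v=ax_1+\sqrt{2f_0}\,\xi-\nu_P+\nu_Q,\\ 0\le v\le t,\qquad v=0\text{ on }\operatorname{supp}\nu_P,\qquad v=t\text{ on }\operatorname{supp}\nu_Q.\end{gathered}\tag{6}$$

We show in Section 4 that (6) has a pathwise unique solution. Its law is invariant under translations in $x_2$, so we can write $Ev(x)=\bar v(x_1)$, $E\nu_P=\bar\nu_P(dx_1)\,dx_2$ and $E\nu_Q=\bar\nu_Q(dx_1)\,dx_2$. Define

$$\varphi(x_0,t)=\int as\big(\chi(s)-1_{s<0}\big)ds-\frac{f_0}2\int\bar v\chi''\,ds-\int\chi\,d\bar\nu_P-\int(1-\chi)\,d\bar\nu_Q.\tag{7}$$

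Averaging (6) shows that (7) is unchanged when a smooth compactly supported function is added to $\chi$. Finally, set

$$\zeta(t)=\int_\Gamma\varphi(\cdot,t),\qquad \Theta(z)=\sup_{t>0}\Big\{tz-\int_1^t\zeta\Big\},$$

and, in any dimension,

$$S=\int_\Gamma\big(f^2|\nabla h|\big)^{1/3},\qquad \zeta_0(t)=\frac S2\Big(\frac{3t}4\Big)^{2/3},\qquad \gamma=\frac{16\sqrt2}{15}\,S^{-3/2}.$$

**Theorem 3.1.** *Let $(P,Q)$ be a transversal boundary pair, and let $T_n$ be computed from independent i.i.d. samples of size $n$.*

(a) *If $k=1$, then*
$$n^{5/4}\,T_n=\gamma\,(Z_n)_+^{5/2}+o_P(1).$$

(b) *If $k=2$, then*
$$n^{5/4}\big(T_n+\bar H_n(n^{-3/4})\big)=\Theta(Z_n)+o_P(1).$$
*The function $\Theta$ is finite, convex, nondecreasing, and strictly increasing on $(0,\infty)$. It satisfies $\Theta(z)\sim\gamma z^{5/2}$ as $z\to\infty$, so the limit law is not Gaussian.*

(c) *If $k\ge3$, then $\Lambda_n/\lambda_n\to1$ in probability and*
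$$\frac{\sqrt n}{\lambda_n}\big(T_n+\bar H_n(\lambda_n)\big)=Z_n+o_P(1)\to_wN(0,\sigma^2).$$
*Here $\lambda_n\to0$ and $\lambda_n\ge c(L/n)^{2/k}$. For $k=3$, $\;cn^{-3/5}\le\lambda_n\le n^{-3/5+o(1)}$.*

Before the proof we discuss what the theorem means for testing. Consider local alternatives with densities $f(1+e_1/\sqrt n)$ and $g(1+e_2/\sqrt n)$, where $e_1,e_2$ are bounded and centered under $P$ and $Q$ respectively. Their total variation distance is $\alpha+(\theta+o(1))/\sqrt n$, with $\theta=\int_{\Omega_+}(e_1f-e_2g)$. Fix a level $\beta<1/2$, and let $q_\beta$ be the upper $\beta$-quantile of $Z\sim N(0,\sigma^2)$.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1 the following hold.*

(a) *In every dimension, the test which rejects when $T_n$ exceeds its upper $\beta$-quantile under $(P,Q)$ has limiting power $\Pr(Z+\theta>q_\beta)$. This equals the limiting power of the test based on $Z_n$.*

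(b) *If $k=1$, then*
$$\frac52\,\frac{\sqrt n\,T_n}{\Lambda_n+n^{-4/5}}=(Z_n)_+ +o_P(1).$$

The critical value in (a) depends on $(P,Q)$, so (a) is a statement about the information carried by $T_n$. The statistic in (b) depends only on the data. Since $\sigma^2\le(1-\alpha^2)/2$, comparing it with the upper $\beta$-quantile of $N(0,(1-\alpha^2)/2)$ gives asymptotic level at most $\beta$ at every univariate transversal boundary pair.

The proof of Theorem 3.1 for $k\le3$ rests on the next result, which is proved in Section 4.

**Theorem 3.3.** (a) *Let $\ell=n^{-1/4}$ if $k\le2$, and $\ell=n^{-1/5+\varepsilon}$ with fixed $0<\varepsilon<1/400$ if $k=3$. For every $t>0$,*

$$\ell^{-2}z_n(t\ell^3)\to\begin{cases}\zeta(t),&k=2,\\ \zeta_0(t),&k=1,3.\end{cases}$$

*For $k=2$, $\zeta(0+)\le0$ and $\zeta(t)\sim\zeta_0(t)$ as $t\to\infty$.*

(b) *Let $k=3$, $\lambda=n^{-3/5+o(1)}$ and $w=n^{-1/8}$. Then $Ep=\lambda1_{\Omega_-}+o(\lambda)$ uniformly on $\{w/2\le|h|\le w\}$, and $E|\operatorname{Rem}(u_w)|=o(\lambda/w)$.*

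**Proof of Theorem 3.1.** The proof has four steps.

*Step 1. Bounds on $\lambda_n$ for $k\ge3$.* A point of $\mathcal X$ with no point of $\mathcal Y$ within distance $\sqrt\lambda$ is unmatched. The count of matched pairs made after (5) therefore gives

$$z_n(\lambda)\le C\sqrt\lambda-c\exp(-Cn\lambda^{k/2}).$$

Hence $\lambda_n\ge c(L/n)^{2/k}$.

Let $k=3$. Theorem 3.3(a) gives $\lambda_n\le n^{-3/5+o(1)}$. For the lower bound take $\lambda=w^3$, with $w$ a small multiple of $n^{-1/5}$. By (2) and the bound $|x-y|^2\le\lambda$, the first two terms in (3) with $u=u_w$ are $O(w^2)$.

Choose at least $cw^{-2}$ bump functions $0\le\phi\le1$ of width comparable to $w$, with disjoint supports in $\{|h|\le w/2\}$. Applying (2) to each of them gives

$$E\Big[\int\phi\,d(\mu_Q-\mu_P)\,\Big|\,\mathcal Y\Big]=\int\phi\,d(Q_n-Q)+O(w^4).$$

The integral on the right has absolute mean at least $c(w^3/n)^{1/2}$. Since $1/4\le u_w\le3/4$ on the supports, (3) yields $z_n(w^3)\le Cw^2-c(nw)^{-1/2}<0$. Thus $\lambda_n\ge cn^{-3/5}$.

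*Step 2. For $k\geq3$ and fixed $0<t<t'$, $\sqrt n\,(z_n(t'\lambda_n)-z_n(t\lambda_n))\to\infty$.* Take $w$ small and fixed if $k\ge4$, and $w=n^{-1/8}$ if $k=3$. For $\lambda$ a fixed multiple of $\lambda_n$ we claim that

$$E\int u_w\,d(\rho_Q-\rho_P)=\frac\lambda w\Big(\frac14\int_\Gamma f|\nabla h|+o(1)\Big).\tag{8}$$

The main term is obtained by replacing $p$ with $\lambda1_{\Omega_-}$ in (2) and applying the divergence theorem. For $k\ge4$ the errors are controlled by (4). For $k=3$ they are controlled by Theorem 3.3(b), since

$$\operatorname{div}(f\nabla u_w)=w^{-2}f|\nabla h|^2\chi''(h/w)+O(1/w)$$

and $\chi''$ vanishes on $[-1/2,1/2]$.

By Proposition 2.1(d), and because $0\le u_w\le1$, an increment of the left side of (8) is at most the corresponding increment of $z_n$. So $z_n(t'\lambda_n)-z_n(t\lambda_n)\ge c\lambda_n/w$. By Step 1, $\sqrt n\lambda_n/w\to\infty$.

*Step 3. Convexity.* Let $l=n^{-3/4}$ if $k\le2$ and $l=\lambda_n$ otherwise. With $H$ computed from the samples of size $n$, define the convex functions

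$$F_n(t)=\frac{\sqrt n}l\big(\bar H_n(tl)-\bar H_n(l)\big),\qquad \hat F_n(t)=\frac{\sqrt n}l\big(H(tl)-\bar H_n(l)\big).$$

Then $F_n'(t)=\sqrt n\,z_n(tl)$. By Proposition 2.2, $\hat F_n(t_n)-F_n(t_n)=o_P(1)$ for every deterministic sequence $t_n$ in a compact subset of $(0,\infty)$. By (1),

$$\frac{\sqrt n}l\big(T_n+\bar H_n(l)\big)=\max_{t\ge0}\{tZ_n-\hat F_n(t)\}.\tag{9}$$

Suppose $k\ge3$. Then $F_n\ge0=F_n(1)$, and by Step 2 there are $t_n^-<1<t_n^+$, both tending to $1$, with $F_n(t_n^\pm)=1$. The slopes of $\hat F_n$ to the right of $t_n^+$ tend to $+\infty$ in probability, and those to the left of $t_n^-$ tend to $-\infty$. Hence the maximizers in (9) lie in $[t_n^-,t_n^+]$ with probability tending to one.

Divide this interval into $J$ equal parts. At the division points $\hat F_n\ge-o_P(1)$, and at the endpoints $\hat F_n=1+o_P(1)$. Extrapolating from the farther endpoint, convexity gives $\hat F_n\ge-C/J-o_P(1)$ on the whole interval. Since $J$ is arbitrary and $\hat F_n(1)=o_P(1)$, (9) equals $Z_n+o_P(1)$. This proves (c).

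Suppose $k=2$. By Theorem 3.3(a), $\zeta$ is nondecreasing and $\hat F_n(t)\to\int_1^t\zeta$ in probability. By convexity this holds uniformly on compact subsets of $(0,\infty)$. Large $t$ do not contribute to (9), because $\zeta(\infty)=\infty$. The slopes of $\hat F_n$ on $[0,1]$ are at most $\hat F_n(2)-\hat F_n(1)=O_P(1)$, so omitting $t<\epsilon$ changes (9) by $O_P(\epsilon)$. Thus (9) equals $\Theta(Z_n)+o_P(1)$.

The properties of $\Theta$ follow from those of $\zeta$ and from $\sup_{t>0}\{tz-\int_0^t\zeta_0\}=\gamma z_+^{5/2}$. In particular the upper tail of $\Theta(Z)$ is heavier than any normal tail. This proves (b).

*Step 4. The centering on the line.* For $k=1$ the last argument gives (a) up to a deterministic centering. To remove it, it suffices to prove that, for each $\epsilon>0$,

$$T_n1_{\{Z_n\le-\epsilon\}}=O_P(n^{-7/5}).\tag{10}$$

Divide $\Omega$ into intervals of length comparable to $s=n^{-2/5}$, with the points of $\Gamma$ among the endpoints. In each interval $I$, let $j$ be the smaller of the two counts, and match monotonically the first $j$ observations of each sample that fall in $I$. The conditional densities on $I$ are uniform up to a factor $1+O(s)$, so the expected sum of squared lengths is $O(s^2+js^4)$. The total expected cost is therefore $O(s/n+s^4)=O(n^{-7/5})$.

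W.h.p. the sign of $P_n(I)-Q_n(I)$ agrees with that of $h$, except on intervals where $|h|=\tilde O(n^{-3/10})$. Those intervals have total length $\tilde O(n^{-3/10})$, and on each of them $|P_n(I)-Q_n(I)|=\tilde O(sn^{-3/10})$. The matched mass is thus at least $1-\alpha-Z_n/\sqrt n-\tilde O(n^{-3/5})$. This exceeds $1-\alpha$ when $Z_n\le-\epsilon$, and (10) follows. □

**Proof of Corollary 3.2.** The limit functions in Theorem 3.1 are continuous, nondecreasing, and strictly increasing at $q_\beta>0$. So the rejection region in (a) differs from $\{Z_n>q_\beta\}$ by an event of vanishing probability. This remains true under the local alternatives, which are contiguous, and there $Z_n\to_wN(\theta,\sigma^2)$.

For (b), on $\{Z_n\ge\epsilon\}$ the maximizer in (9) satisfies $n^{3/4}\Lambda_n=\frac52\gamma Z_n^{3/2}+o_P(1)$. On $\{Z_n\le-\epsilon\}$ use (10), and then let $\epsilon\to0$. □

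## 4. The optimal plan near the crossing set

In this section $k\le3$. We work with one of two sets of parameters, corresponding to the two parts of Theorem 3.3.

* **(I)** $\ell$ is as in Theorem 3.3(a), $\lambda=t\ell^3$ and $R=L\ell$. We take $\tau=n^{-1/3}$ if $k\le2$ and $\tau=n^{-1/5}$ if $k=3$.
* **(II)** $k=3$, $\lambda=n^{-3/5+o(1)}$, $\tau=n^{-1/7}$ and $R=\sqrt{\lambda/\tau}$.

With $k_*=\max(k,2)$, put

$$D=Ln^{-1/k_*},\qquad r=(n\tau)^{-1/k_*},\qquad \delta=\frac{D^2L^2}\lambda,\qquad s_0=\frac{\lambda}{DL}=\sqrt{\lambda/\delta}.$$

In both cases the ratios $D/r$, $r/R$, $\sqrt\lambda/R$, $Dr/\lambda$ and $\delta$ are bounded by negative powers of $n$. Direct substitution also gives

$$\begin{gathered}Ls_0+R=o(\delta),\qquad \tau+L(nR^k)^{-1/2}=o(\delta/L),\qquad\tau R^2\le\lambda,\\ R\Big(R+\tau+(nR^k)^{-1/2}+(n\tau R^k)^{-1}\Big)=O(r).\end{gathered}\tag{11}$$

Fix a smooth radial probability density $K$ supported in the unit ball, and write $K_s=s^{-k}K(\cdot/s)$.

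### 4.1. Deterministic estimates

Call a configuration *regular* if $P_n$ and $Q_n$ can be coupled, moving no mass farther than $D$, with measures on $\Omega$ whose densities $\tilde f,\tilde g$ satisfy $|\tilde f-f|,|\tilde g-g|\le\delta/L$.

We use the following theorem from [14]. On a bounded Lipschitz domain, for densities between two fixed positive constants, the $\mathcal W_\infty$ distance to the empirical measure is $O(L^{3/4}n^{-1/2})$ if $k=2$ and $O((L/n)^{1/k})$ if $k\geq3$, outside an event of any prescribed polynomially small probability. For $k=1$ we use the Dvoretzky–Kiefer–Wolfowitz inequality instead. It follows that Poisson configurations are regular w.h.p., even if the intensities are multiplied by measurable factors which are uniformly $1+o(\delta/L)$.

**Lemma 4.1.** *For large $n$ and every regular configuration,*

(a) *$\mu_P(h\le-\delta)=\mu_Q(h\ge\delta)=0$;*

(b) *$(\mu_P+\mu_Q)(B(x_0,s))\le CDLs^{k-1}$ whenever $|h(x_0)|\le5\delta$ and $D\le s\le s_0$.*

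**Proof.** By symmetry we consider only $\mu_P$. Take a point $x_0\in\Omega$ as origin and let $0<\kappa\le1/2$. Define

$$U_m=\{x\in\mathcal X:p(x)+\kappa|x|^2\le m\},\qquad V_m=\Big\{y\in\mathcal Y:b(y)+\frac{\kappa|y|^2}{1-\kappa}\le m\Big\}.$$

We use the identity

$$|x-y|^2+\frac{\kappa|y|^2}{1-\kappa}-\kappa|x|^2=\frac{|y-(1-\kappa)x|^2}{1-\kappa}.\tag{12}$$

If $m<\lambda$, every point of $V_m$ is matched, and by (12) and Proposition 2.1(b) its partner lies in $U_m$. Hence $P_n(U_m)\ge Q_n(V_m)+\mu_P(U_m)$.

Let $A$ be the $D$-neighborhood of $U_m$ in $\Omega$. Then $\int_A\tilde f\ge P_n(U_m)$, and $(1-\kappa)A\subset\Omega$ by convexity. By (12) and Proposition 2.1(a), every point of $\mathcal Y$ within distance $D$ of $(1-\kappa)A$ belongs to $V_{m+8D^2}$. Thus $Q_n(V_{m+8D^2})\ge\int_{(1-\kappa)A}\tilde g$. After a change of variables we obtain, for $m+8D^2<\lambda$,

$$P_n(U_{m+8D^2})\ge\omega P_n(U_m)+\mu_P\big(B(0,\sqrt{m/\kappa})\big),\tag{13}$$

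where

$$\omega=\Big(\inf_{\Omega\cap B(0,\sqrt{m/\kappa}+D)}\frac gf-C\kappa-\frac{C\delta}L\Big)_+ .$$

For (a), suppose that $x_0$ is unmatched and $h(x_0)\le-\delta$. Take $\kappa$ to be a small multiple of $\delta$. All the balls involved have radius $O(s_0)=o(\delta)$, so $\omega\ge1+c\delta$. Start from $P_n(U_0)\ge1/n$ and iterate (13) about $\lambda/(8D^2)=L^2/(8\delta)$ times. This gives $P_n(\Omega)\ge e^{cL^2}/n$, which is impossible.

For (b), take $\kappa=D/(2s)$ and iterate $\lceil s/D\rceil$ times from $m=\kappa s^2$. Throughout, $m\le17Ds<\lambda$ and $U_m\subset \overline B(0,6s)$. Also $\omega\ge1-CDL/s$, because $\delta\le DL/s$. Summing the geometric series gives

$$Cs^k\ge c\,\frac{s}{DL}\,\mu_P(B(0,s)).\qquad\square$$

Let $M(x)=\max\{|y-x|:y\in\partial\psi(x)\}$, which is at most $\sqrt\lambda$. By Proposition 2.1, $M$ bounds both $|\nabla p|/2$ and the displacements.

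**Lemma 4.2.** *For large $n$ and every regular configuration, $M\le DL^3$ on $\{|h|\le3\delta\}$.*

**Proof.** Suppose the bound fails along a sequence of configurations, and start at a point where it fails. Whenever $M$ more than doubles within distance $20s_0$, move to such a point. This can happen only $O(L)$ times. We arrive at a point $x_0$ with $|h(x_0)|\le4\delta$ such that $M_0:=M(x_0)>DL^3$ and $M\le2M_0$ on $B(x_0,20s_0)$.

Let $M_0\le s\le s_0$, and let $u$ be supported in $B(x_0,2s)$, with $|\nabla^ju|\le Cs^{-j}$ for $j\le2$. Regularity and Lemma 4.1(b) give

$$\int u\,d(\rho_Q-\rho_P)=O(DLs^{k-1}),\qquad \operatorname{Rem}(u)=O(M_0^2s^{k-2}).$$

A convex function satisfies $\operatorname{diam}\partial\psi(B(x,D))\le CD^{1-k}\Delta\psi(B(x,4D))$. This follows from the interior gradient bound for convex functions and the Poincaré inequality in $BV$. Moreover $\Delta\psi(B(x_0,8s))\le Cs^k$, by the bound on $M$. Using the coupling of $P_n$ with $\tilde f$, we deduce that

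$$\int\nabla u(x)\cdot(y-x)\,d\pi=\frac12\int\nabla u\cdot\nabla p\;\tilde f\,dx+O(Ds^{k-1}).$$

Since $\tilde f=f(x_0)+O(\delta)$ on the support of $u$, it follows that

$$\Big|\int\nabla u\cdot\nabla p\,dx\Big|\le Cs^{k-1}\big(DL+M_0^2/s+\delta M_0\big).\tag{14}$$

By Newton's theorem, $K_s-K_{2s}$ is the Laplacian of a smooth function supported in $B(0,2s)$. Apply (14) to the first derivatives of that function, centered at $x_0$ and multiplied by $s^{k-1}$. We get

$$|(K_s-K_{2s})*\nabla p(x_0)|\le C(DL+M_0^2/s+\delta M_0).$$

Fix $A\geq1$ and sum over dyadic scales from $AM_0$ to $s_0$. At the last scale the averaged gradient is $O(\lambda/s_0)=O(DL)$. Therefore

$$|K_{AM_0}*\nabla p(x_0)|\le\big(C/A+o(1)\big)M_0.\tag{15}$$

Now move $x_0$ to the origin, rescale lengths by $M_0$, and normalize $\psi$ to vanish at the origin. Along a subsequence the rescaled functions converge to a convex function $\psi_\infty$ on $\mathbb R^k$ with $|\nabla\psi_\infty(x)-x|\le2$ a.e. It has a subgradient of norm one at the origin.

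The rescaled plans converge to a measure carried by the graph of $\partial\psi_\infty$. By regularity and Lemma 4.1(b), both its marginals are the same positive multiple of Lebesgue measure. So $\nabla\psi_\infty$ preserves Lebesgue measure. Almost every point lies in at most one subdifferential, and hence $\det\nabla^2\psi_\infty=1$ in the sense of Alexandrov.

By the Jörgens–Calabi–Pogorelov theorem, every entire convex Alexandrov solution of this equation is a quadratic polynomial [11]. Thus $\nabla\psi_\infty(x)=x+e$ with $|e|=1$. The left side of (15) is then $(2+o(1))M_0$, a contradiction for large $A$. □

### 4.2. Linearization

The difficulty with two samples is that the displacements are read at the same points that determine $p$. We remove this dependence by averaging over slightly different sample sizes.

We say that $(v,\nu_P,\nu_Q)$ is an *$\eta$-solution* with height $\lambda$ and data $m$ on an open set if $v$ is continuous, $\nu_P,\nu_Q\ge0$, and

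$$\begin{gathered}\tfrac12f_0\Delta v=m-\nu_P+\nu_Q,\qquad-\eta\le v\le\lambda+\eta,\\ v\le\eta\text{ on }\operatorname{supp}\nu_P,\qquad v\ge\lambda-\eta\text{ on }\operatorname{supp}\nu_Q.\end{gathered}$$

**Proposition 4.3.** *Let $|h(x_0)|\le2\delta$, $f_0=f(x_0)$ and $\eta=\lambda/L$. W.h.p., uniformly in $x_0$, there are two $\eta$-solutions $(v^\pm,\nu_P^\pm,\nu_Q^\pm)$ on $B(x_0,R)$, with height $\lambda$ and data $K_r*(P_n-Q_n)+\vartheta^\pm$, such that*

$$|\vartheta^\pm|\le\tau L^2,\qquad v^--\eta\le p\le v^++\eta,\qquad K_r*\mu_Q\le\nu_Q^+,\qquad K_r*\mu_P\le\nu_P^-.$$

*The measures $\nu_P^\pm-K_r*\mu_P$ and $\nu_Q^\pm-K_r*\mu_Q$ have total variation $O(\tau R^k)$.*

**Proof.** Let $W=B(x_0,3R)$. Realize the points of $\mathcal X$ in $W$ as the first $N$ terms of an i.i.d. sequence $X_1,X_2,\dots$ with law $P(\cdot|W)$. A superscript $(j)$ refers to the configuration in which $N$ is replaced by $j$.

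W.h.p. all configurations with $|j-N|\le\tau n|W|$ are regular. Indeed, by (11) the relevant $j$ satisfy $j/(nP(W))=1+o(\delta/L)$. For each such $j$ the configuration is a Poisson configuration, with intensity multiplied by this factor on $W$, conditioned on an event of probability at least $cn^{-1/2}$. By Lemma 4.2, displacements and $|\nabla p^{(j)}|$ are then $\tilde O(D)$ on $W$.

Put $J=\lceil L^{2k+2}\rceil$. A *block* is a set of $N_0=\lfloor\tau n|W|/J\rfloor$ consecutive indices in the above range.

*Step 1. An exact equation.* For a given configuration, let $\mathbf d$ be the vector measure which gives each $x\in\mathcal X\cap W$ its displacement divided by $n$. Put

$$\Sigma=\int_{x\in W}\int_0^1(1-s)\,(y-x)\otimes(y-x)\,\delta_{x+s(y-x)}\,ds\,d\pi,$$

where $\delta_z$ is the Dirac mass at $z$. Taylor's formula gives $\rho_Q-\rho_P=-\operatorname{div}\mathbf d+\operatorname{div}\operatorname{div}\Sigma$ on $B(x_0,5R/2)$.

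Let $\Phi$ be the fundamental solution of the Laplacian and $\Phi_r=K_r*\Phi$. Define

$$v=K_r*p+\frac2{f_0}\Big(\operatorname{div}\Phi_r*\big(\mathbf d-\tfrac12f_0\nabla p\,1_W\big)-\operatorname{div}\operatorname{div}\Phi_r*\Sigma\Big).$$

Then, on $B(x_0,2R)$,

$$\tfrac12f_0\Delta v=K_r*(P_n-Q_n-\mu_P+\mu_Q).\tag{16}$$

*Step 2. W.h.p., the average of $v^{(j)}-p^{(j)}$ over any block is $\tilde O(Dr)$, uniformly on $B(x_0,2R)$.* We have $|\nabla^i\Phi_r(x)|\le C(|x|+r)^{2-k-i}$ for $i=1,2$. So the term containing $\Sigma$ is $\tilde O(D^2)$, and replacing $f_0\nabla p$ by $f\nabla p$ costs $\tilde O(DR^2)$. Also $K_r*p-p=\tilde O(Dr)$.

Fix $x$ and put $V=\nabla\Phi_r(x-\cdot)$. It remains to bound the block average of

$$\int V\cdot d\mathbf d^{(j)}-\frac12\int_WV\cdot\nabla p^{(j)}\,dP.\tag{17}$$

Let $\omega_j$ be the scalar product of $V(X_j)$ with the displacement of $X_j$ in configuration $j$. We condition throughout on $\mathcal Y$ and on $\mathcal X\setminus W$, and compute the mean of $\omega_j$ in two ways.

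Given $X_1,\dots,X_{j-1}$, Proposition 2.1(a) shows that $\omega_j$ has mean

$$I_j'=\frac1{2P(W)}\int_WV\cdot\nabla p^{(j-1)}\,dP.$$

Given the unordered set $\{X_1,\dots,X_j\}$ and all later terms, exchangeability shows that $\omega_j$ has mean

$$I_j=\frac nj\int V\cdot d\mathbf d^{(j)}.$$

Hence

$$\sum_j(I_j-I'_j)=\sum_j(\omega_j-I_j')-\sum_j(\omega_j-I_j)$$

is the difference of a forward and a backward martingale.

In the first sum, keep the $j$th increment only if configuration $j-1$ is regular. In the second, keep it only if configuration $j$ is regular. These conditions are predictable for the respective filtrations, and w.h.p. nothing is removed. The retained increments are $\tilde O(Dr^{1-k})$, and their conditional variances are $\tilde O(D^2r^{2-k_*}/|W|)$.

By Freedman's inequality [13], a martingale with increments bounded by $b$ and total conditional variance at most $s^2$ is w.h.p. bounded by $L^2(s+b)$. Since $N_0/|W|\asymp n\tau/J$ and $n\tau=r^{-k_*}$, we obtain

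$$\frac{P(W)}{N_0}\Big|\sum_j(I_j-I_j')\Big|=\tilde O\Big(D\sqrt{\frac{r^{2-k_*}}{n\tau}}+\frac{Dr^{1-k}}{n\tau}\Big)=\tilde O(Dr).$$

Two corrections lead to the block average of (17). Replacing $P(W)$ by $j/n$ in front of $I_j$ costs $\tilde O(DR(\tau+(nR^k)^{-1/2}))$. Replacing $p^{(j-1)}$ by $p^{(j)}$ gives a telescoping sum and costs $\tilde O(DR/N_0)$. Both are $\tilde O(Dr)$ by (11).

Finally, take a union bound over all deterministic blocks and over a polynomially fine net of points $x$. This suffices because the functions involved have Lipschitz constants polynomial in $n$.

*Step 3. Choice of a block.* Take $J$ consecutive blocks descending from $N$, and let $v_i,p_i$ be the averages over the $i$th one. By Proposition 2.1(c), $p_i$ is nondecreasing in $i$, and $p_{i-1}\le p^{(j)}\le p_{i+1}$ for $j$ in block $i$.

A ball of radius $r$ contains on average $O(n\tau r^k)$ deleted points, and $n\tau r^k\ge1$. So w.h.p. the deleted part of $P_n$, convolved with $K_r$, is everywhere at most $\tau L^2$. Deleting points decreases $\mu_P$ and increases $\mu_Q$. Hence (16) gives

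$$\Delta(v_{i+1}-v_{i-1})\ge-C\tau L^2.\tag{18}$$

Since $0\le p_i\le\lambda$, some $i$ with $1<i<J$ satisfies

$$\int_{B(x_0,2R)}(p_{i+1}-p_{i-1})\le C\lambda R^k/J.$$

Apply the sub-mean value inequality to (18) on balls of radius $R/L^2$. Using Step 2 and $\tau R^2\le\lambda$, we get $p_{i+1}-p_{i-1}\le C\lambda/L^2$ on $B(x_0,3R/2)$. Therefore $|v_i-p^{(j)}|=o(\eta)$ on that ball, for every $j$ in block $i$.

Let $v^+=v_i$, and let $\nu_P^+,\nu_Q^+$ be the averages of $K_r*\mu_P^{(j)}$ and $K_r*\mu_Q^{(j)}$ over this block. By Proposition 2.1(a),(b) and Lemma 4.2, $p^{(j)}=\tilde O(Dr)$ within distance $r$ of an atom of $\mu_P^{(j)}$, and $p^{(j)}\ge\lambda-\tilde O(Dr)$ within distance $r$ of an atom of $\mu_Q^{(j)}$. With (16), this shows that we have an $\eta$-solution. The remaining claims about it follow from Proposition 2.1(c). Blocks ascending from $N$ give $(v^-,\nu_P^-,\nu_Q^-)$ in the same way. □

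### 4.3. The obstacle problem

We need one estimate for the noise and one for $\eta$-solutions.

**Lemma 4.4.** *Let $|h(x)|\le3\delta$ and $r\le s\le R$. There is a random function $\Psi$ with $\Delta\Psi=K_r*(P_n-Q_n-h)$ on $B(x,s)$ such that, on this ball,*

$$|\Psi(y)-\Psi(y')|\le\Xi\,s^{2-k/2}n^{-1/2}\big(|y-y'|/s\big)^{1/4}.$$

*Each moment of $\Xi$ is bounded uniformly in $n,x,s$.*

**Proof.** Convolve $\Phi_r$ with the restriction of $P_n-Q_n-h$ to $B(x,2s)$, and rescale to $s=1$. For $k\le3$, the kernel of the increment between $y$ and $y'$ has $L^2$ norm $O(|y-y'|^{1/2})$ and supremum $O(|y-y'|^{1/2}(s/r)^{k/2})$. Since $nr^k\ge1$, Bernstein's inequality bounds each $L^j$ norm of the normalized increment by $C_j|y-y'|^{1/2}$. Kolmogorov's continuity theorem concludes the proof. □

The same proof gives the corresponding bound for local potentials of the white noise in (6).

**Lemma 4.5.** *Consider an $\eta$-solution with height $t$, where $\eta/t$ is sufficiently small.*

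(a) *Suppose its data are $m_0+\Delta\Psi$, with $m_0\ge m_*>0$ on $B(x,s)$ and $s^2=2kf_0t/m_*$. Then $v(x)\le2\eta+C\operatorname{osc}_{B(x,s)}\Psi$. If instead $m_0\le-m_*$, the same bound holds for $t-v(x)$.*

(b) *Suppose its data on $B(0,4)$ are $\Delta\Psi$, where $\Psi$ has $1/4$-Hölder seminorm at most $A\geq1$. Then, with $C$ depending also on $t$,*

$$|v(x)-v(x')|\le CA|x-x'|^{1/4}+C\eta\ \text{ on }B(0,3),\qquad(\nu_P+\nu_Q)(B(0,2))\le CA^9.$$

**Proof.** Let the data be $m_0+\Delta\Psi$ on a ball $B$. Suppose that $\phi\ge-\eta$, that $\frac12f_0\Delta\phi\le m_0$, and that $v\le\phi$ on $\partial B$. The open set $\{v>\phi+2\eta\}$ does not meet $\operatorname{supp}\nu_P$, so $v-\phi-2\Psi/f_0$ is subharmonic there. Hence $v\le\phi+2\eta+C\operatorname{osc}_B\Psi$. There is a symmetric lower bound for barriers $\phi\le t+\eta$. Taking $\phi=2t|\cdot-x|^2/s^2$ proves the first claim in (a), and the second is symmetric.

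For (b), take for $\phi$ the harmonic function with the boundary values of $v$ on a ball $B_s$ of radius $s$. For $0<\kappa<1/2$ we get

$$\operatorname{osc}_{B_{\kappa s}}v\le C\kappa\operatorname{osc}_{B_s}v+C(As^{1/4}+\eta).$$

Iteration with a small fixed $\kappa$ gives the first claim. Consequently, for $s=cA^{-4}$, a ball of radius $2s$ meets at most one of the two supports. Testing the equation with a bump function bounds the mass of the concentric ball of radius $s$ by $CAs^{k-2}$. A covering gives the second claim. □

**Proof of Theorem 3.3.** We begin with (b), using the parameters (II). Lemma 4.2 gives $E|\operatorname{Rem}(u_w)|=\tilde O(D^2/w)=o(\lambda/w)$.

Let $w/2\le h(x_0)\le w$. Apply Lemma 4.5(a) to $v^+$, with $m_0=K_r*h+\vartheta^+\ge w/4$ and $s\asymp\sqrt{\lambda/w}$. This radius lies between $r$ and $R$. By Proposition 4.3 and Lemma 4.4,

$$Ep(x_0)\le3\eta+Cs^{1/2}n^{-1/2}+o(\lambda)=o(\lambda),$$

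because $s^{1/2}n^{-1/2}=n^{-99/160+o(1)}$. On the other side of $\Gamma$ use $v^-$.

For (a) we use the parameters (I). Around a given point, divide lengths by $\ell$, potentials by $\ell^3$ and masses by $\ell^{k+1}$. The solutions of Proposition 4.3 then have height $t$ and live on a ball of radius $L$. Their error $\eta$, the terms $\vartheta^\pm$, the smoothing radius and the total variation errors all tend to zero. The noise has amplitude $(n\ell^{k+2})^{-1/2}$, which equals $1$ if $k=2$ and tends to $0$ if $k=1,3$.

*Step 1. Integrability.* Consider a center $x$ with $|h(x)|=A\ell\le2\delta$. By Lemmas 4.4 and 4.5(b), on the event of Proposition 4.3 the rescaled measures $\nu_P^\pm,\nu_Q^\pm$ give mass at most $C(1+A+\Xi)^9$ to $B(0,2)$.

Suppose that $h(x)>0$ and $A$ is large. Lemma 4.5(a), on rescaled balls of radius $CA^{-1/2}$, gives $v^+\le2\eta+C\Xi A^{-1/8}$ on $B(0,3)$. So $\nu_Q^+$ vanishes there unless $\Xi\ge cA^{1/8}$. Recall that $K_r*\mu_Q\le\nu_Q^+$ and that $\Xi$ has bounded moments of all orders. It follows that

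$$E\mu_Q(B(x,\ell))\le C\ell^{k+1}(1+A)^{-2}.\tag{19}$$

The same bound holds for $\mu_P$ when $h(x)<0$. Beyond $|h|=\delta$ these measures vanish w.h.p., by Lemma 4.1(a). The exceptional events contribute less than any power of $1/n$.

*Step 2. The local limit.* Center at $x_0\in\Gamma$, with the first axis along $\nabla h(x_0)$. By Lemmas 4.4 and 4.5(b), the rescaled functions $v^\pm$ are tight for local uniform convergence and the measures are vaguely tight. The data converge in law to $ax_1+\sqrt{2f_0}\,\xi$ if $k=2$, and to $ax_1$ if $k=1,3$. Every joint limit consists of two solutions of (6) on $\mathbb R^k$ with the same data, the noise being absent when $k\ne2$. This also proves existence for (6).

Let $v,v'$ be any two random solutions with the same data. On $\{v>v'\}$ we have $\nu_P=\nu_Q'=0$, so $(v-v')_+$ is subharmonic. It is bounded by $t$, and Lemma 4.5(a) gives $E(v-v')_+(x)\le C|x_1|^{-1/8}$ for large $|x_1|$. The sub-mean value inequality on larger and larger balls shows that $(v-v')_+=0$ a.s. By symmetry $v=v'$. The equation then determines $\nu_P$ and $\nu_Q$, whose supports are disjoint.

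Thus the solution is pathwise unique. Coupling two solutions through their data shows that it is also unique in law. Proposition 4.3 now implies that the rescaled $(p,\mu_P,\mu_Q)$ converge in law to $(v,\nu_P,\nu_Q)$. By Step 1, the expectations of their integrals against continuous compactly supported functions converge too.

*Step 3. The transported mass.* Use (3) with $u=u_\ell$. By (2) and Lemma 4.2, its second term equals

$$-\frac1{2\ell^2}\int Ep\;f|\nabla h|^2\chi''(h/\ell)\,dx+O(\ell^3)+\tilde O(D^2/\ell),$$

and both errors are $o(\ell^2)$.

Near $\Gamma$, write the constant $1$, up to a uniform factor $1+o(1)$, as an integral over $x_0\in\Gamma$ of continuous tangential windows of width $\ell$. For $k=1$ this is just a sum over the crossing points. Then $\ell^{-2}z_n(t\ell^3)$ is, up to $o(1)$, an integral over $\Gamma$ of localized versions of the terms in (3). By Step 1 these are uniformly bounded, and by (19) their tails in the normal direction are uniformly small. By Step 2 they converge to (7), with the profile $\chi(as)$ in place of $\chi(s)$, which does not change its value. Dominated convergence gives

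$$\ell^{-2}z_n(t\ell^3)\to\int_\Gamma\varphi(\cdot,t).$$

Without noise the solution of (6) depends only on $s=x_1$. Put $s_1=(3f_0t/4a)^{1/3}$. Then $v=t$ for $s\le-s_1$, $v=0$ for $s\ge s_1$, and $dv/ds=(a/f_0)(s^2-s_1^2)$ in between. Choosing a profile whose transition lies in $(-s_1,s_1)$, we find that (7) equals

$$\tfrac12as_1^2=\tfrac12(f_0^2a)^{1/3}(3t/4)^{2/3}.$$

Its integral over $\Gamma$ is $\zeta_0(t)$, as claimed for $k=1,3$.

Finally, let $k=2$. Using the profile $\chi(s/t^{1/3})$ in (7) and dropping the last two terms gives $\zeta(t)\le Ct^{2/3}$. Hence $\zeta(0+)\le0$. Dividing lengths by $t^{1/3}$ and $v$ by $t$ shows that $t^{-2/3}\varphi(x_0,t)$ is the value of (7) for height $1$ and noise multiplied by $t^{-2/3}$. The bounds of Step 1 and the compactness argument of Step 2 apply to these solutions as $t\to\infty$, with constants uniform in $x_0$. Their limit is the solution without noise. Therefore $\zeta(t)\sim\zeta_0(t)$, which completes the proof. □
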